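\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\Mag}{\operatorname{Mag}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\myparagraph}[1]{\medskip\noindent\textbf{#1}}

\title{Magnitude beyond Anchored Boxes: A Trade-off Criterion for the Projection Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

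\begin{abstract}
We study the \emph{projection formula}, which expresses the $\ell_1$ magnitude of a set through the volumes of its coordinate projections. Emmerich derived it for finite unions of anchored boxes and deduced that magnitude is a strictly Pareto compliant indicator. Leinster and Meckes had conjectured it for all compact $\ell_1$-convex sets, but Pendyala recently found a triangle in $\ell_1^3$ for which it fails.

This paper identifies the obstruction. In dimension at most three, a compact $\ell_1$-convex set satisfies the formula if and only if, almost everywhere, no coordinate trades off against two others at once. In particular, the conjecture is true in the plane. In every dimension, the same criterion decides the formula for semialgebraic $\ell_1$-convex sets, apart from finitely many scales in the negative case. A four-dimensional example shows that this equivalence needs a regularity assumption. Without any regularity, we extend the formula and strict Pareto compliance to compact approximation sets in all closed $\ell_1$-convex objective regions that are closed under coordinatewise minima.
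\end{abstract}

\section{Introduction}

A quality indicator reduces the comparison of two Pareto front approximations to a comparison of numbers, often by measuring the regions that they dominate. Emmerich~\cite{Emmerich} proposed to measure these regions by their \emph{magnitude}, the metric invariant introduced by Leinster~\cite{Leinster2013}. The properties of the resulting indicator rest on one exact formula, and we ask for which sets that formula is true.

Throughout, $\R^m$ carries the $\ell_1$ metric and the coordinatewise order, and objectives are maximized. The magnitude of a finite set is the sum of the entries of the inverse of the matrix $(e^{-\|a-b\|_1})_{a,b}$. The magnitude of a compact set is the supremum over its finite subsets. For $S\subseteq[m]=\{1,\dots,m\}$, let $\pi_S$ be the projection onto $\R^S$. Write $\lambda$ for Lebesgue measure, the point $\R^\emptyset$ having measure one. The \emph{projection formula} is the identity
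\begin{equation}\label{eq:PF}
\Mag(A)=\Phi(A),\qquad\text{where}\quad \Phi(A):=\sum_{S\subseteq[m]}2^{-|S|}\lambda(\pi_SA).
\end{equation}
The main result of~\cite{Emmerich} is that \eqref{eq:PF} holds for finite unions of anchored boxes $[0,a]$ and that magnitude is strictly monotone on this class, hence strictly Pareto compliant.

Such unions are \emph{$\ell_1$-convex}: any two points are joined inside the set by a \emph{monotone path}, that is, a path all of whose coordinates are monotone~\cite{Leinster2012}. Leinster and Meckes~\cite[Section~4]{LM} proved $\Mag\le\Phi$ for compact $\ell_1$-convex sets. They obtained equality for $\ell_1$-convex pixelated sets, for convex sets with nonempty interior, and for planar convex sets, and they conjectured equality in general~\cite[Conjecture~4.5]{LM}. Pendyala~\cite[Corollary~5.3]{Pendyala} disproved this with the triangle $\{x\in[0,\infty)^3:x_1+x_2+x_3=1/10\}$. Related recent work computes weight measures of unions of small cubes~\cite{KL} and characterizes sums of projected measures axiomatically~\cite{WB}. To our knowledge, no criterion for equality has been given.

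Our criterion concerns the places where some coordinates determine all the others. For $y\in\R^S$, call $A_y=A\cap\pi_S^{-1}(y)$ a \emph{slice} of $A$.

\begin{definition}
Let $A$ be compact and $\ell_1$-convex. Let $E_S$ be the set of $y\in\R^S$ for which $A_y$ is a single point $\varphi^S(y)$. For $i\in S$ and $j\notin S$, the \emph{trade-off rate} is $r_{ij}=\partial\varphi^S_j/\partial y_i$, with the limit taken within $E_S$. It exists almost everywhere on $E_S$ (Lemma~\ref{lem:rates}). The \emph{trade-off order} $\tau(A)$ is the least $n\ge0$ such that, for all $S$ and $j\notin S$, at most $n$ of the rates $r_{ij}$, $i\in S$, are nonzero at almost every point of $E_S$.
\end{definition}

\begin{example}[Three sets in three objectives]
A union of anchored boxes has $\tau=0$, since $\varphi^S_j=0$ for $j\notin S$. The surface
\[
A=\{x\in[0,1]^3:x_3=\min(x_1,x_2)\}
\]
has $\tau=1$: the third objective depends on both of the others, but on only one at a time. Its planar projections have areas $1,\frac12,\frac12$, and the theorem below gives $\Mag(A)=1+\frac32+\frac24=3$. Pendyala's triangle has $r_{13}=r_{23}=-1$, so $\tau=2$.
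\end{example}

\paragraph{Contributions.}
Call a set \emph{tame} if it is semialgebraic or, more generally, definable in a fixed o-minimal expansion of the real field.

\begin{theorem}[trade-off criterion]\label{thm:main}
Let $A\subseteq\R^m$ be compact and $\ell_1$-convex.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item If $m\le3$, then \eqref{eq:PF} holds if and only if $\tau(A)\le1$. In particular, it always holds for $m\le2$.
\item Let $A$ be tame and $m$ arbitrary. If $\tau(A)\le1$, then \eqref{eq:PF} holds for every dilate $tA$, $t>0$. If $\tau(A)\ge2$, it holds for at most $m$ values of $t$.
\item For arbitrary $m$, formula \eqref{eq:PF} holds if $A$ is closed under coordinatewise minima, or if $\tau(A)=0$.
\item If \eqref{eq:PF} holds for $A$, then $\Mag(B)<\Mag(A)$ for every compact $\ell_1$-convex $B\subsetneq A$.
\end{enumerate}
\end{theorem}

The theorem contains all the cases of equality quoted above, as well as the counterexample. It also extends strict Pareto compliance beyond anchored boxes (Corollary~\ref{cor:pareto}). Two examples show that (a) is false for $m=4$, that tameness cannot be removed from (b), and that the hypothesis of (d) cannot be omitted.

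Section~2 collects background. Section~3 turns \eqref{eq:PF} into a linear condition on the functions vanishing on $A$, and Section~4 relates these functions to trade-off rates. Sections~5 and~6 prove (a) and (b). Section~7 treats monotonicity and Pareto compliance, Section~8 gives the two examples, and Section~9 states what remains open.

\section{Preliminaries on $\ell_1$ geometry and magnitude}

\myparagraph{Boxes and Euler characteristic.}
A \emph{box} is a product of closed intervals, possibly degenerate or unbounded. Intersecting with a product of intervals preserves $\ell_1$-convexity. In particular, slices of $\ell_1$-convex sets are connected.

For tame sets we use $C^r$ cell decomposition, curve selection, triangulation, and the following two facts~\cite{vdD}. First, a continuous tame map is topologically a product over each piece of some finite tame partition of its target (Hardt triviality). Second, tame sets have an additive and multiplicative Euler characteristic $\chi$, which is the homological one on compact sets. In a tame family it takes finitely many values, each on a tame set of parameters.

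A compact set is \emph{admissible} if it is tame or $\ell_1$-convex. For a nonempty compact $\ell_1$-convex set we put $\chi=1$. Slicing and induction show that the two meanings of $\chi$ agree when both apply. If $X$ is admissible and a hyperplane $x_i=c$ cuts a box $R$ into closed boxes $R^\pm$, then
\begin{equation}\label{eq:cut}
\chi(X\cap R)=\chi(X\cap R^+)+\chi(X\cap R^-)-\chi(X\cap R^+\cap R^-).
\end{equation}
In the $\ell_1$-convex case this follows from connectedness.

\myparagraph{The function space.}
Write $\partial_S=\prod_{i\in S}\partial_i$. Let $H=H(\R^m)$ be the $m$th Hilbert tensor power of $H^1(\R)$, with
\[
\langle f,g\rangle=2^{-m}\sum_{S\subseteq[m]}\int\partial_Sf\,\partial_Sg .
\]
Its elements are continuous, $C_c^\infty$ is dense, and $f(a)=\langle f,k_a\rangle$ for $k_a(x)=e^{-\|x-a\|_1}$. Thus $\|f\|_\infty\le\|f\|$. We have $\partial_Sf\in L^2(\R^S;H(\R^{S^c}))$, and we fix Borel versions with $\partial_Sf(y,\cdot)\in H(\R^{S^c})$ for every $y\in\R^S$. So $\partial_Sf$ is continuous in the variables outside $S$, and its supremum over them is square integrable in $y$. Consequently, products of derivatives with pairwise disjoint index sets lie in $L^2$, and multiplication is continuous on $H$.

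We work inside a large cube and fix $\1\in C_c^\infty$ equal to one on it. For compact $A$, let $I_A$ be the ideal of functions vanishing on $A$, and let $J_A\subseteq I_A$ be the closure of the ideal of functions vanishing near $A$. Let $\Pi_A$ be the orthogonal projection onto $I_A^\perp$, the closed span of $\{k_a:a\in A\}$. Then
\[
\Mag(A)=\|\Pi_A\1\|^2 .
\]
This description is due to Meckes~\cite{Meckes}. It is linear algebra for finite sets and follows in general by taking suprema. For an interval,
\begin{equation}\label{eq:interval}
\langle\Pi_{[a,b]}f,g\rangle=\tfrac12\Bigl(f(a)g(a)+f(b)g(b)+\int_a^b(fg+f'g')\Bigr),
\end{equation}
because the extension of least norm is exponential outside $[a,b]$. For a compact box, $\Pi$ is the tensor product of such projections.

\myparagraph{Monotone paths.}
We parametrize monotone paths so that they are Lipschitz. For a Borel function $\theta\ge0$, the integral $\int\theta(\gamma_i)|\gamma_i'|$ then equals the integral of $\theta$ over the range of $\gamma_i$.

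\begin{lemma}[chain rule]\label{lem:chain}
If $f\in H$ and $\gamma$ is a monotone path, then $f\circ\gamma$ is absolutely continuous, with derivative $\sum_i\gamma_i'\,\partial_if(\gamma)$ almost everywhere.
\end{lemma}

\begin{proof}
This holds for smooth $f$. It passes to limits in $H$, since $\int|\gamma_i'\,\partial_if(\gamma)|$ is at most the integral of $\|\partial_if(c,\cdot)\|_\infty$ over the range of $\gamma_i$, hence at most $C\|f\|$.
\end{proof}

\section{From boxes to $\ell_1$-convex sets}

We first show that identities of a certain form need only be checked on boxes. The proof combines the cutting arguments of~\cite{Leinster2012,LM} with the Euler characteristic.

\begin{definition}
A \emph{box functional} is a function of admissible sets of the form $\Theta(X)=\int\chi(X\cap R)\,d\nu(R)$, where $\nu$ is a finite signed measure on the set of boxes, parametrized by their endpoints.
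\end{definition}

\begin{lemma}[transfer principle]\label{lem:transfer}
If a box functional vanishes on all compact boxes in some neighborhood of an admissible set $X$, then it vanishes on $X$.
\end{lemma}

\begin{proof}
Let $R^\delta$ be the union of the closed cubes of the grid $\delta\mathbb Z^m$ that meet $R$. It is a box, and the grid hyperplanes through its interior are those meeting $R$. Cutting along them with \eqref{eq:cut} gives
\[
\chi(X\cap R^\delta)=\sum_F(-1)^{m-\dim F}\chi(X\cap F)\,\chi(F\cap R),
\]
where $F$ runs over the closed faces of the grid. Hence $\int\chi(X\cap R^\delta)\,d\nu$ is a combination of values $\Theta(F)$ with $F\cap X\ne\emptyset$, and vanishes for small $\delta$. The integrand is uniformly bounded, so it suffices to show $\chi(X\cap R^\delta)\to\chi(X\cap R)$. For $\ell_1$-convex $X$ this follows from compactness.

Let $X$ be tame, and suppose that arbitrarily small outward shifts of the sides of $R$ change $\chi(X\cap R)$. By curve selection, this happens for all small $t>0$ along a continuous tame family $R_t$ with $R_0=R$, in which each shift is zero or strictly increasing. On $X\cap R_{t_0}$, the function $\psi(x)=\min\{t:x\in R_t\}$ is continuous and tame. Hardt triviality and $\chi((0,t])=0$ give $\chi(\{0<\psi\le t\})=0$ for small $t$, a contradiction.
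\end{proof}

\myparagraph{Three functionals.}
On the line, put $C^+(x)=[x,\infty)$, $C^-(x)=(-\infty,x]$, $C^*(x)=\R$, and
\[
q^\pm(f,g)=\tfrac12(f\pm f')(g\pm g'),\qquad q^*(f,g)=-\tfrac12(fg+f'g').
\]
For $\eps\in\{+,-,*\}^m$, let $C^\eps(x)=\prod_iC^{\eps_i}(x_i)$ and $q^\eps=\bigotimes_iq^{\eps_i}$. The latter is a bilinear expression in the derivatives $\partial_Sf$ and $\partial_{S'}g$. Define the box functionals
\begin{align*}
\E_X(f,g)&=\sum_{\eps\in\{+,-,*\}^m}\int\chi(X\cap C^\eps(x))\,q^\eps(f,g)(x)\,dx,
\qquad w_X(f)=\E_X(f,\1),\\
\kappa_X(f)&=2^{-m}\sum_{\eps\in\{+,-\}^m}\eps_1\cdots\eps_m\int\chi(X\cap C^\eps(x))\,\partial_{[m]}(\1f)(x)\,dx .
\end{align*}
They are bounded in $f,g\in H$. For $B=\prod_i[a_i,b_i]$, integration in each variable and \eqref{eq:interval} give
\begin{equation}\label{eq:box}
\E_B(f,g)=\langle\Pi_Bf,g\rangle,\quad
w_B=\bigotimes_i\tfrac12\bigl(\delta_{a_i}+\delta_{b_i}+\lambda|_{[a_i,b_i]}\bigr),\quad
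\kappa_B=\bigotimes_i\tfrac12(\delta_{a_i}+\delta_{b_i}).
\end{equation}
By the transfer principle, all three are \emph{local} in the following sense. They vanish if $f$ vanishes near $X$, so they make sense for functions locally in $H$. They do not change if $X$ is intersected with a box containing $\supp f$ in its interior. Finally, a slice may be regarded as a subset of either $\R^m$ or $\R^{S^c}$.

\begin{lemma}[slicing identities]\label{lem:ids}
Let $X$ be admissible and $f,g\in H$. Then $\kappa_X(1)=\chi(X)$ and
\begin{align}
w_{tX}(f(\cdot/t))&=\sum_S(t/2)^{|S|}\int_{\R^S}\kappa_{X_y}(f)\,dy\qquad(t>0),\label{eq:poly}\\
\E_X(f,g)&=\sum_S2^{-|S|}\int_{\R^S}w_{X_y}(\partial_Sf\,\partial_Sg)\,dy.\label{eq:energy}
\end{align}
If $F(s)=\int\sgn(s-c)\rho(c)\,dc$ with $\rho$ bounded and compactly supported, then
\begin{equation}\label{eq:wall}
w_X\bigl(f\,F(x_i)\bigr)=\int\bigl(w_{X\cap\{x_i\ge c\}}(f)-w_{X\cap\{x_i\le c\}}(f)\bigr)\rho(c)\,dc .
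\end{equation}
If $f$ has compact support, then for either sign
\begin{equation}\label{eq:corner}
(\pm1)^m\int\chi(X\cap C^{\pm\cdots\pm}(x))\,\partial_{[m]}f(x)\,dx=\sum_S(\pm\tfrac12)^{|S|}\int_{\R^S}\kappa_{X_y}(\partial_Sf)\,dy .
\end{equation}
\end{lemma}

\begin{proof}
Both sides of each identity are box functionals of $X$, so we may take $X$ to be a box. By continuity and linearity we may take $f$ and $g$ to be products of functions of one variable, which reduces everything to $X=[a,b]$. There the identities follow from \eqref{eq:interval} and \eqref{eq:box}. For example, \eqref{eq:corner} with the plus sign reads $f(b)=\frac12(f(a)+f(b))+\frac12\int_a^bf'$.
\end{proof}

\begin{lemma}[sign integrals]\label{lem:sign}
Let $A$ be compact and $\ell_1$-convex, and let $S\ne\emptyset$. Let $\mu$ be a finite signed measure on $A$ whose projection to $\R^S$ has an $L^2$ density. Then
\[
s^\mu_S(x)=\int\prod_{i\in S}\sgn(x_i-a_i)\,d\mu(a)
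\]
is locally in $H$, and $\kappa_A(s^\mu_S)=0$.
\end{lemma}

\begin{proof}
The derivative $\partial_Ss_S^\mu$ is $2^{|S|}$ times the density, and the lower derivatives are partial integrals of it. This gives the first claim. For boxes, and hence for all admissible $X$,
\[
\kappa_X(s_S^\mu)=\sum_{\eps\in\{+,-\}^S\times\{*\}^{S^c}}\Bigl(\prod_{i\in S}\eps_i\Bigr)\int\chi(X\cap C^\eps(a))\,d\mu(a).
\]
For $X=A$ all the Euler characteristics equal one, and the signs cancel.
\end{proof}

\myparagraph{The defect in the projection formula.}
From now on $A$ denotes a nonempty compact $\ell_1$-convex set. The next statement recovers the inequality of Leinster and Meckes with an exact remainder.

\begin{proposition}[defect formula]\label{prop:defect}
We have $\E_A(f,g)=\langle T_Af,g\rangle$, where $T_A$ is the orthogonal projection onto $J_A^\perp$. The function $d_A=(T_A-\Pi_A)\1$ lies in $I_A\cap J_A^\perp$ and satisfies
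\[
\Phi(A)-\Mag(A)=\|d_A\|^2,\qquad \E_A(d_A,u)=\langle d_A,u\rangle=w_A(u)\quad(u\in I_A).
\]
In particular, \eqref{eq:PF} holds if and only if $w_A$ vanishes on $I_A$.
\end{proposition}

\begin{proof}
Let $T$ be the operator of the form $\E_A$. By locality, $T=0$ on $J_A$. Let $A^\eta$ be the closed $\eta$-neighborhood of $A$. Define $T^\eta$ by the same integral, with $\chi(A\cap C^\eps(x))$ replaced by the indicator that $C^\eps(x)$ meets $A^\eta$.

Since $(1\pm\partial_i)k_a=0$ where $\pm(x_i-a_i)>0$, we have $q^\eps(k_a,g)(x)=0$ whenever $a\notin C^\eps(x)$. For $a\in A^\eta$ it follows that $\langle T^\eta k_a,g\rangle=\E_{\{a\}}(k_a,g)=g(a)$. So $T^\eta$ is the identity on $I_{A^\eta}^\perp\supseteq J_A^\perp$. By dominated convergence $T^\eta\to T$ weakly as $\eta\to0$. Therefore $T=T_A$.

By \eqref{eq:poly}, $\|T_A\1\|^2=w_A(1)=\Phi(A)$. The remaining assertions hold because $T_A-\Pi_A$ is the orthogonal projection onto $I_A\cap J_A^\perp$.
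\end{proof}

We also need a test for membership in $J_A$. It is an analogue of Hedberg's spectral synthesis theorem for ordinary Sobolev spaces~\cite{Hedberg}.

\begin{lemma}[vanishing traces]\label{lem:traces}
Let $f\in H$. If, for every $S\subseteq[m]$, the function $\partial_Sf$ vanishes on $A_y$ for almost every $y\in\R^S$, then $f\in J_A$.
\end{lemma}

\begin{proof}
Use induction on $m$, the case $m=0$ being trivial. For $S\ne\emptyset$, the induction hypothesis gives $\partial_Sf(y,\cdot)\in J_{A_y}$ for almost every $y$. So \eqref{eq:energy} reduces to $\|T_Af\|^2=w_A(f^2)$, and $f^2\in J_A$ implies $f\in J_A$. By the Leibniz rule, the hypothesis passes to $f^2,f^4,\dots$. It therefore suffices to show $f^n\in J_A$ for $n>m$.

Take $\zeta\in C_c^\infty(\R)$ equal to one near zero, and put $\theta_\eta(s)=s^n\zeta(s/\eta)$. Then $f^n-\theta_\eta(f)$ vanishes near $A$. The derivatives of $\theta_\eta$ of order at most $m$ tend to zero uniformly as $\eta\to0$, and $|\theta_\eta(f)|\le\|\theta_\eta'\|_\infty|f|$. The chain rule and the product estimate of Section~2 give $\|\theta_\eta(f)\|\to0$.
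\end{proof}

\section{Trade-off rates and vanishing functions}

We next express the condition $f\in I_A$ in terms of trade-off rates. By compactness, $E_S$ is a Borel set and $\varphi^S$ is continuous on it.

\begin{lemma}[tangency]\label{lem:rates}
The rates exist almost everywhere on $E_S$. If $f\in I_A$ and $i\in S$, then
\begin{equation}\label{eq:tangent}
\partial_if+\sum_{j\notin S}r_{ij}\,\partial_jf=0\quad\text{at }\varphi^S(y),\text{ for almost every }y\in E_S .
\end{equation}
\end{lemma}

\begin{proof}
Let $y',y''\in E_S$ lie on a line parallel to the $i$th axis. Join $\varphi^S(y')$ to $\varphi^S(y'')$ by a monotone path $\gamma$ in $A$. Its coordinates in $S\setminus\{i\}$ are constant, so it passes through $\varphi^S(y)$ for every $y\in E_S$ between $y'$ and $y''$. The Lipschitz function $\gamma_i$ maps null sets, and the set $\{\gamma_i'=0\}$, to null sets. For almost every such $y$ we thus have $\varphi^S(y)=\gamma(t)$, where $\gamma'(t)$ exists, $\gamma_i'(t)\ne0$, and the chain rule holds at $t$. Then $r_{ij}(y)=\gamma_j'(t)/\gamma_i'(t)$, and \eqref{eq:tangent} follows from $f\circ\gamma=0$. Countably many such paths suffice for each line, and Fubini's theorem completes the proof.
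\end{proof}

\begin{lemma}[density of generic points]\label{lem:dense}
Given null sets $N_S\subseteq\R^S$, the points $\varphi^S(y)$ with $S\subseteq[m]$ and $y\in E_S\setminus N_S$ are dense in $A$.

Consequently, let $R\subseteq[m]$, and let $g$ be a Borel function that is continuous in the variables outside $R$. If $g\circ\varphi^S=0$ almost everywhere on $E_S$ for every $S\supseteq R$, then $g$ vanishes on $A_y$ for almost every $y\in\R^R$.
\end{lemma}

\begin{proof}
If $A$ is a point, take $S=\emptyset$. Otherwise every nonempty relatively open $U\subseteq A$ contains a nonconstant path, so $\pi_{\{i\}}U$ contains an interval for some $i$. Choose $c$ in this interval such that the sections at $x_i=c$ of all $N_S$ with $i\in S$ are null. Now apply induction on $m$ to $A\cap\{x_i=c\}$. The consequence follows by Fubini's theorem and the first statement, applied to the slices $A_y$.
\end{proof}

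\begin{proposition}[order zero]\label{prop:zero}
If $\tau(A)=0$, then $I_A=J_A$, and \eqref{eq:PF} holds.
\end{proposition}

\begin{proof}
Let $f\in I_A$. By \eqref{eq:tangent} and Lemma~\ref{lem:dense}, $\partial_if$ vanishes on $A\cap\{x_i=c\}$ for almost every $c$. The rates of these slices are rates of $A$, so almost every nonempty slice has order zero. Repeating the argument verifies the hypothesis of Lemma~\ref{lem:traces}.
\end{proof}

\begin{remark}
The proposition covers $\ell_1$-convex finite unions of boxes, where each $\varphi^S_j$, $j\notin S$, takes finitely many values. It covers convex sets with interior, where $E_S\subseteq\partial\pi_SA$ for $\emptyset\ne S\ne[m]$. For planar curves, the equality $I_A=J_A$ corresponds to the equality of the sharp and germ fields of the Brownian sheet, studied in~\cite{DR,DW}. This equality already fails for a diagonal segment. The case $\tau=1$ therefore requires us to show that $w_A$ annihilates $I_A$ even though $I_A$ may be larger than $J_A$.
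\end{remark}

\section{The criterion in two and three dimensions}

We now prove Theorem~\ref{thm:main}(a). A set of lower dimension has order at most one, also when it is placed in a coordinate plane of $\R^3$. So we may assume $m=3$.

\begin{theorem}[sufficiency in three dimensions]\label{thm:3suff}
If $A\subseteq\R^3$ and $\tau(A)\le1$, then \eqref{eq:PF} holds.
\end{theorem}

\begin{proof}
Let $f=d_A$. We show $f\in J_A$, which forces $f=0$.

\emph{Step 1: nonzero derivatives force slices to coincide.}
Let $i\ne j$. At almost every point of $E_{\{i,j\}}$ one of the two rates vanishes. By \eqref{eq:tangent} and Lemma~\ref{lem:dense}, $\partial_if\,\partial_jf=0$ on $A_y$ for almost every $y\in\R^{\{i,j\}}$. Call $c\in\R$ \emph{$i$-good} if it is a Lebesgue point of $s\mapsto\partial_if(s,\cdot)\in H(\R^2)$ and if, for each $j\ne i$ and almost every $s$,
\[
\partial_if\,\partial_jf=0\quad\text{on }A\cap\{x_i=c,\ x_j=s\}.
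\]
Almost every $c$ is $i$-good. We claim:

\smallskip\noindent
$(\ast)$ If $a\in A$, $a_i$ is $i$-good, $a_j$ is $j$-good, and $\partial_if(a)\,\partial_jf(a)\ne0$, then $A\cap\{x_i=a_i\}$ and $A\cap\{x_j=a_j\}$ coincide near $a$.

\smallskip\noindent
Otherwise, by symmetry, there are points $a'\in A$ arbitrarily close to $a$ with $a_i'=a_i$ and $a_j'\ne a_j$. A monotone path from $a$ to such an $a'$ stays close to $a$ in the plane $x_i=a_i$, so $\partial_if\ne0$ on it. Its $j$th coordinate takes every value $s$ between $a_j$ and $a_j'$. By the Lebesgue point property,
\[
\|\partial_jf(s,\cdot)-\partial_jf(a_j,\cdot)\|_\infty<\tfrac12|\partial_jf(a)|
\]
for a set of these $s$ of positive measure. As $\partial_jf(a_j,\cdot)$ is continuous, $\partial_jf\ne0$ at the corresponding points of the path. This contradicts the goodness of $a_i$.

\emph{Step 2: localization along a path.}
In this step and the next we prove that
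\begin{equation}\label{eq:stationary}
\gamma_i'\,\partial_if(\gamma)=0\quad\text{almost everywhere, for every monotone path $\gamma$ in $A$ and every $i$.}
\end{equation}
Suppose this fails for $\gamma$. After reflections, $\gamma$ is nondecreasing. The three terms in \eqref{eq:stationary} sum to zero. After renumbering, there are therefore $\eta>0$ and a set $K$ of interior parameters, of positive measure, on which
\[
\gamma_1',\gamma_2'\ge\eta,\qquad \partial_1f(\gamma)>0>\partial_2f(\gamma),\qquad \gamma_i\text{ is $i$-good for }i=1,2.
\]
Put $y_t=(\gamma_1(t),\gamma_2(t))$ and
\[
L_t=\{z:(y_t,z)\in A\},\qquad b_t(z)=(\partial_1f-\partial_2f)(y_t,z).
\]
Then $L_t$ is a compact interval containing $\gamma_3(t)$, and $b_t\in H^1(\R)$. For each rational $z$, the function $t\mapsto f(y_t,z)$ has derivative zero almost everywhere on its zero set. After removing a null set from $K$, Lemma~\ref{lem:chain} and continuity in $z$ give $\gamma_1'\partial_1f+\gamma_2'\partial_2f=0$ on $\{y_t\}\times L_t$ whenever $L_t$ is not a point. Whether or not $L_t$ is a point, it follows that $\partial_1f>0>\partial_2f$ at all $(y_t,z)\in A$ with $b_t(z)>0$. So $(\ast)$ applies at these points.

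Fix $t\in K$ and let $\beta=b_t(\gamma_3(t))/2$. Choose a compact interval $Z$ with rational endpoints and with $\gamma_3(t)$ in its interior, such that $b_t>0$ on $Z\cap L_t$ and $b_t<\beta$ at any endpoint of $Z$ lying in $L_t$. The restriction of $(b_t-\beta)^+$ to $Z\cap L_t$ extends to some $g\in H_0^1(Z)$. By \eqref{eq:interval},
\begin{equation}\label{eq:positive}
\E_{L_t}(b_t,g)>0 .
\end{equation}
By approximation we may take $g$ from a fixed countable family of smooth functions supported in the interior of $Z$.

By $(\ast)$ and compactness, there is a rational rectangle $Q$ with $y_t$ in its interior such that the conditions $x_1=\gamma_1(t)$ and $x_2=\gamma_2(t)$ are equivalent on $B=A\cap(Q\times Z)$. The set $B\cap\{x_1>\gamma_1(t)\}$ is connected, avoids $x_2=\gamma_2(t)$, and contains $\gamma(t+s)$ for small $s>0$. Arguing likewise on the other side, we obtain
\begin{equation}\label{eq:signs}
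\sgn(x_1-\gamma_1(t))=\sgn(x_2-\gamma_2(t))\qquad(x\in B).
\end{equation}
There are only countably many triples $(Z,g,Q)$. We shrink $K$ to a compact set of positive measure on which one triple works.

\emph{Step 3: a test function.}
Take a smooth $\zeta$, supported in the interior of $Q$, that equals one near $\{y_t:t\in K\}$. Put $G(x)=\zeta(x_1,x_2)g(x_3)$ and
\[
F_i(s)=\tfrac12\int_K\sgn(s-\gamma_i(t))\,dt,\qquad \Delta(x)=F_1(x_1)-F_2(x_2),\qquad u=G\Delta .
\]
The derivative $F_i'\le1/\eta$ is the density of the image of $\lambda|_K$ under $\gamma_i$. So $u\in H$, and $u\in I_A$ by \eqref{eq:signs}. By \eqref{eq:wall} and \eqref{eq:signs},
\begin{equation}\label{eq:cancel}
w_X(h\Delta)=0\quad\text{for all $h\in H$ and all compact $\ell_1$-convex }X\subseteq B.
\end{equation}
In particular, $w_A(u)=w_B(u)=0$.

Now expand $\E_A(f,u)=\E_B(f,u)$ by \eqref{eq:energy}. The derivative $\partial_Su$ consists of $(\partial_SG)\Delta$, of $F_1'\,\partial_{S\setminus\{1\}}G$ if $1\in S$, and of $-F_2'\,\partial_{S\setminus\{2\}}G$ if $2\in S$. Terms of the first kind contribute nothing, by \eqref{eq:cancel}. Terms of the second kind involve only the slices $x_1=\gamma_1(t)$, $t\in K$, which by \eqref{eq:signs} are the segments $\{y_t\}\times(Z\cap L_t)$. As $x_2$ is constant on each of them, only $S=\{1\}$ and $S=\{1,3\}$ contribute. Their total is
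\[
\int_K\Bigl(\tfrac12w_{L_t}\bigl(\partial_1f(y_t,\cdot)\,g\bigr)+\tfrac14\int_{L_t}\partial_3\partial_1f(y_t,z)\,g'(z)\,dz\Bigr)dt
=\tfrac12\int_K\E_{L_t}\bigl(\partial_1f(y_t,\cdot),g\bigr)\,dt .
\]
The third kind is treated in the same way. By \eqref{eq:positive},
\[
\E_A(f,u)=\tfrac12\int_K\E_{L_t}(b_t,g)\,dt>0 .
\]
But $\E_A(f,u)=w_A(u)=0$ by Proposition~\ref{prop:defect}. This contradiction proves \eqref{eq:stationary}.

\emph{Step 4: all traces vanish.}
Apply \eqref{eq:stationary} to the paths in the proof of Lemma~\ref{lem:rates}. It gives $\partial_if\circ\varphi^S=0$ almost everywhere on $E_S$ whenever $i\in S$. By Lemma~\ref{lem:dense}, $\partial_if$ vanishes on almost every slice $x_i=c$. Let $\{i,j,l\}=[3]$. Applying \eqref{eq:tangent} inside the slices $x_i=c$, and then inside the slices $x_j=c$, gives
\[
\partial_i\partial_jf=-r_{jl}\,\partial_i\partial_lf=-r_{il}\,\partial_j\partial_lf
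\]
over almost every point of $E_{\{i,j\}}$. One of the two rates vanishes, so $\partial_i\partial_jf=0$ there. Moreover, all $\partial_Sf$ vanish Lebesgue-almost everywhere on $A$, since a weak derivative vanishes almost everywhere on the zero set of the function. Lemmas~\ref{lem:dense} and~\ref{lem:traces} now give $f\in J_A$.
\end{proof}

\begin{theorem}[necessity in three dimensions]
If $A\subseteq\R^3$ and $\tau(A)=2$, then $\Mag(A)<\Phi(A)$.
\end{theorem}

\begin{proof}
After renumbering and reflections, $r_{13},r_{23}<0$ on a subset of $E=E_{\{1,2\}}$ of positive measure. Write $\varphi=\varphi^{\{1,2\}}$. This subset contains a compact set $K$ of positive measure and diameter less than $1/n$, for some $n$, such that every $y\in K$ has two properties. First, $y$ is a limit of points of $E$ from both sides along both axis directions. Second, $|\varphi_3(y')-\varphi_3(y)|\ge|y'-y|/n$ for all $y'\in E$ within distance $1/n$ of $y$ in these directions.

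Let $\mu$ be the image of $\lambda|_K$ under $\varphi$. By the second property and Fubini's theorem, all three planar projections of $\mu$ have bounded densities.

We claim that no point of $A$ is larger than $a\in\varphi(K)$ in all coordinates. Describe points by the signs of $x-a$. By the first property, $A$ contains points with signs $(-,0,+)$ and $(0,-,+)$. If it had a point with signs $(+,+,+)$, a monotone path from there to the former would contain a point with signs $(0,\ge0,+)$. A monotone path from that point to the latter would contain one with signs $(0,0,+)$. This contradicts $(a_1,a_2)\in E$. Symmetrically, no point of $A$ is smaller than $a$ in all coordinates.

For $\sigma_i=\pm1$, the sum $1+\sigma_1\sigma_2+\sigma_1\sigma_3+\sigma_2\sigma_3$ vanishes unless all three signs agree. Since $\mu$ gives no mass to planes $x_i=c$, the function
\[
f=\lambda(K)+s^\mu_{\{1,2\}}+s^\mu_{\{1,3\}}+s^\mu_{\{2,3\}}
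\]
vanishes on $A$. By Lemma~\ref{lem:sign}, $\kappa_A(f)=\lambda(K)$. For $S\ne\emptyset$, all dilates of a slice $A_y$ satisfy \eqref{eq:PF} by Theorem~\ref{thm:3suff}. So the polynomial \eqref{eq:poly} for $A_y$ vanishes, and with it its constant term $\kappa_{A_y}(f)$. Now \eqref{eq:poly} for $A$ gives $w_A(f)=\lambda(K)>0$, and Proposition~\ref{prop:defect} applies.
\end{proof}

\section{Tame sets in arbitrary dimension}

For tame sets we argue differently. The singular strata are moved into the smooth part, where a set of order at most one is locally isometric to a box. The following lemma justifies the motion, using the interleaving argument familiar from persistent homology~\cite{CEH}.

\begin{lemma}[continuity along tame isotopies]\label{lem:isotopy}
Let $Y$ be compact and tame. Let $u_t:Y\to\R^m$, $0\le t\le t_0$, be injective maps such that $(z,t)\mapsto u_t(z)$ is continuous and tame. Then $w_{u_t(Y)}(f)\to w_{u_0(Y)}(f)$ as $t\to0$, for every $f\in H$.
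\end{lemma}

\begin{proof}
The numbers $\chi(u_t(Y)\cap C^\eps(x))$ are uniformly bounded, so it suffices to prove their convergence for almost every $x$. We may assume $\eps\ne(*,\dots,*)$, and we regard $\eps$ as a vector with $*=0$. Fix $x$ and put
\[
\psi_t(z)=\max_{i:\,\eps_i\ne0}\eps_i\bigl(x_i-u_t(z)_i\bigr),\qquad Y_t^s=\{\psi_t\le s\}.
\]
Then $Y_t^s$ is homeomorphic to $u_t(Y)\cap C^\eps(x-s\eps)$. Apply Hardt triviality to $(z,t)\mapsto(\psi_t(z),t)$, and refine the partition of the plane into cells. For all but finitely many $s$, there is $\eta>0$ such that $\psi_t$ is trivial over $[s-2\eta,s+2\eta]$ for every small $t\ge0$. For levels in this interval, the inclusions between sublevel sets of $\psi_t$ are homotopy equivalences. Once $\|\psi_t-\psi_0\|_\infty\le\eta$, we have
\[
Y_0^{s-2\eta}\subseteq Y_t^{s-\eta}\subseteq Y_0^{s}\subseteq Y_t^{s+\eta}.
\]
The middle inclusion is then both injective and surjective on homology, so $\chi(Y_t^s)=\chi(Y_0^s)$. Thus convergence fails at only finitely many points of each line in direction $\eps$.
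\end{proof}

\begin{theorem}[sufficiency for tame sets]
If $A$ is tame and $\tau(A)\le1$, then \eqref{eq:PF} holds for all dilates of $A$.
\end{theorem}

\begin{proof}
Dilation preserves the hypotheses, so it suffices to show $w_A(f)=0$ for $f\in I_A$. Call a point \emph{regular} if near it $A$ is a $C^1$ graph over an open subset of some $\R^S$, with each partial derivative of constant sign $+$, $-$ or $0$. By cell decomposition, the regular points form a dense, relatively open, tame subset of $A$.

Since slices are connected, such a graph is given by $\varphi=\varphi^S$. As $\tau(A)\le1$, on a small compact box $V$ each $\varphi_j$ is constant or a strictly monotone function of one variable. For a box $Y\subseteq V$, the set $\varphi(Y)$ is therefore a product of monotone arcs and a point. An arc of length $L$ is isometric to $[0,L]$ and has $\Phi=1+L/2$. Both $\Mag$ and $\Phi$ are multiplicative, so $\varphi(Y)$ satisfies \eqref{eq:PF}, and $w_{\varphi(Y)}(f)=0$.

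Preimages of boxes under $\varphi|_V$ are boxes. Hence $Y\mapsto w_{\varphi(Y\cap V)}(f)$ is a box functional on $\R^S$, and Lemma~\ref{lem:transfer} gives $w_X(f)=0$ for every compact tame $X\subseteq\varphi(V)$. Cutting along a fine grid extends this to every compact tame set $X$ of regular points.

Take a triangulation $\theta$ of $A$ compatible with the regular set. The image of each maximal open simplex is open in $A$, so it consists of regular points. Given a closed simplex $\sigma$, let $b$ be the barycenter of a maximal simplex containing it, and put $u_t(z)=\theta((1-t)z+tb)$. For $0<t\le\frac12$, the set $u_t(\sigma)$ consists of regular points. Lemma~\ref{lem:isotopy} gives $w_{\theta(\sigma)}(f)=0$. By additivity of $\chi$, the number $w_A(f)$ is an integer combination of these values.
\end{proof}

\begin{theorem}[necessity for tame sets]
If $A$ is tame and $\tau(A)\ge2$, then $\Mag(tA)<\Phi(tA)$ for all but at most $m$ values of $t>0$.
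\end{theorem}

\begin{proof}
It suffices to find $f\in I_A$ for which the polynomial \eqref{eq:poly} is nonzero. After renumbering, cell decomposition gives $S\supseteq\{1,2\}$, $j\notin S$, and a nonempty open set $V\subseteq E_S$ with the following properties: $\varphi=\varphi^S$ is $C^m$ on $V$, $r_{1j}r_{2j}\ne0$ on $V$, and each $\pi_R\circ\varphi$, $R\subseteq[m]$, has constant rank. Fix $a\in\varphi(V)$ and put
\[
u(x)=x_j-\varphi_j(\pi_Sx),\qquad f=gu^2,
\]
where $g\ge0$ is smooth, $g(a)>0$, and $g$ has sufficiently small support. By locality we may replace $A$ by its part over a compact box in $V$ with $\pi_Sa$ in its interior. We show that the coefficient of $t^{|S|-2}$ in \eqref{eq:poly} is positive.

Let $|R|=|S|-2$. If $\pi_R\circ\varphi$ has rank less than $|R|$, then $\pi_RA$ is null and $R$ contributes nothing. Otherwise the slices $X=A_y$, $y\in\R^R$, are surfaces near $a$. By the rank condition, each coordinate is either constant on every slice or has nowhere vanishing differential on every slice. We discard the coordinates of the first kind. After reflections, the slice through $a$ has a tangent vector at $a$ with all remaining coordinates positive. As $\supp g$ is small, the same holds at all points of $A\cap\supp g$. For the same reason, every slice meeting $\supp g$ contains a point above all of $\supp g$ and a point below all of it.

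The left side of \eqref{eq:corner} for such a slice $X$ is thus the integral of a derivative, and vanishes for both signs. Add the two identities. Projections of $X$ of dimension greater than two are null. Each planar projection either has null image or has discrete connected fibers, and is then injective. We obtain
\[
\kappa_X(f)=-\frac14\sum_{i<l}\int_X\partial_i\partial_lf\,|dx_i\wedge dx_l|
=-\frac12\int_Xg\sum_{i<l}\partial_iu\,\partial_lu\,|dx_i\wedge dx_l| .
\]
At a point of $X\cap\supp g$, choose a tangent basis $v,v'$ with all $v_i>0$. Put $c_i=v_i'/v_i$ and $\beta_i=v_i\,\partial_iu$. Since $u=0$ on $X$, we have $\sum_i\beta_i=0$. Evaluated on $(v,v')$, the negative of the inner sum is
\[
-\sum_{i<l}\beta_i\beta_l\,|c_i-c_l|=\int_\R\Bigl(\sum_{i:\,c_i\le s}\beta_i\Bigr)^2ds\ \ge0 .
\]
The equality follows by expanding $|c_i-c_l|=\int(1_{c_i\le s}-1_{c_l\le s})^2ds$. So every $R$ contributes a nonnegative amount.

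For $R=S\setminus\{1,2\}$, the nonzero $\beta_i$ are exactly $\beta_1,\beta_2,\beta_j$. The numbers $c_1,c_2,c_j$ are distinct, because $dx_j=r_{1j}dx_1+r_{2j}dx_2$ on $X$ with both rates nonzero. This contribution is therefore positive.
\end{proof}

\section{Monotonicity and Pareto compliance}

We return to dominated sets. Write $x\wedge x'$ for the coordinatewise minimum, and call a set \emph{min-closed} if it is closed under this operation. For such sets no regularity is needed. The proof is a continuous relative of Lindstr\"om's factorization of matrices indexed by a semilattice~\cite{Lindstrom}.

\begin{theorem}[projection formula for min-closed sets]\label{thm:min}
Every min-closed compact $\ell_1$-convex set $A\subseteq\R^m$ satisfies \eqref{eq:PF}.
\end{theorem}

\begin{proof}
Let $f\in I_A$ and write $\Sigma z=z_1+\dots+z_m$. The signed measure $d\mu=\partial_{[m]}(e^{\Sigma}f)\,dz$ is finite on sets bounded above, and $\mu\{z\le x\}=e^{\Sigma x}f(x)$. The identities
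\begin{align*}
w_X(f)&=\int\sum_S(-\tfrac12)^{|S|}\,w_{X\cap\{x\ge z,\ \pi_Sx=\pi_Sz\}}(e^{-\Sigma})\,d\mu(z),\\
w_X(e^{-\Sigma})&=\int\chi(X\cap\{x\le z\})\,e^{-\Sigma z}\,dz
\end{align*}
hold for boxes by \eqref{eq:box} and Fubini's theorem. By Lemma~\ref{lem:transfer} they hold for all admissible $X$. The second shows that $w_X(e^{-\Sigma})=e^{-\Sigma a}$ if $X$ is $\ell_1$-convex with least element $a$.

Let $D$ be the set of $z\in\R^m$ lying below some point of $A$. For $z\in D$, let $\ell(z)$ be the least element of the compact min-closed set $A\cap\{x\ge z\}$, and let $S(z)=\{i:\ell(z)_i=z_i\}$. The set $A\cap\{x\ge z,\ \pi_Sx=\pi_Sz\}$ is nonempty exactly when $S\subseteq S(z)$, and then its least element is $\ell(z)$. Hence
\[
w_A(f)=\int_D2^{-|S(z)|}e^{-\Sigma\ell(z)}\,d\mu(z)=\sum_{n=0}^m2^{-n}\int e^{-\Sigma}\,d\mu_n ,
\]
where $\mu_n=\sum_{|S|=n}\mu_S$ and $\mu_S$ is the image under $\ell$ of $\mu$ restricted to $\{S(z)=S\}$. We show that the $\mu_n$ have sum zero and are mutually singular, so that they all vanish.

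The orthants $\{z\le a\}$, $a\in A$, have $\mu$-measure zero and are closed under finite intersections. By inclusion--exclusion, their finite and countable unions have $\mu$-measure zero. The set $\{\ell\le c\}$ is the union of these orthants over all $a\in A$ with $a\le c$. It differs from a countable such union only within its boundary, and the boundary of a downward closed set is Lebesgue null. Thus $\mu\{\ell\le c\}=0$ for all $c$, which means $\sum_n\mu_n=0$.

Let $b_S(y)$ be the least element of $A_y$, for $y\in\pi_SA$. If $S(z)=S$, then $\ell(z)=b_S(\pi_Sz)$, since otherwise a monotone path towards $b_S(\pi_Sz)$ would lower $\ell(z)$ within $\{x\ge z\}$. So $\mu_S$ is carried by the image of $b_S$, and the projection of $|\mu_S|$ to $\R^S$ is absolutely continuous. The map $b_S$ preserves order, because $b_S(y)\wedge b_S(y')\in A_y$ for $y\le y'$. It extends to an order-preserving map on $\R^S$, and such maps are differentiable almost everywhere~\cite{CC}. Hence $\mu_S$ is carried by countably many Lipschitz images of compact subsets of $\R^S$. Their projections of dimension greater than $|S|$ are null. Therefore $\mu_S\perp\mu_{S'}$ whenever $|S'|>|S|$.
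\end{proof}

Together with Proposition~\ref{prop:zero}, this proves Theorem~\ref{thm:main}(c). Part (d) is the next statement.

\begin{theorem}[strict set monotonicity]\label{thm:strict}
If $B\subsetneq A$ are compact and $\ell_1$-convex and $A$ satisfies \eqref{eq:PF}, then $\Mag(B)<\Mag(A)$.
\end{theorem}

\begin{proof}
We have $\Mag(B)\le\Phi(B)\le\Phi(A)=\Mag(A)$. If equality held, all the sets $N_S=\pi_SA\setminus\pi_SB$ would be null. For $y\in E_S\setminus N_S$, the only point of $A_y$ belongs to $B$. By Lemma~\ref{lem:dense}, $B$ would be dense in $A$, hence equal to $A$.
\end{proof}

Write $P\preceq P'$ if every point of $P$ is weakly dominated by a point of $P'$.

\begin{corollary}[strict Pareto compliance in min-closed regions]\label{cor:pareto}
Let $\Omega\subseteq[0,\infty)^m$ be closed, $\ell_1$-convex and min-closed. For nonempty compact $P\subseteq\Omega$, put
\[
D_\Omega(P)=\{x\in\Omega:x\le a\text{ for some }a\in P\}.
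\]
Then $D_\Omega(P)$ satisfies \eqref{eq:PF}. If $P\preceq P'$, then $\Mag(D_\Omega(P))\le\Mag(D_\Omega(P'))$, with strict inequality unless also $P'\preceq P$.
\end{corollary}

\begin{proof}
The set $D_\Omega(P)$ is compact and min-closed. For two of its points $x,x'$, take monotone paths in $\Omega$ from $x$ to $x\wedge x'$ and from there to $x'$. They stay in $D_\Omega(P)$ and change disjoint sets of coordinates, so their concatenation is monotone. Thus Theorem~\ref{thm:min} applies. Finally, $P\preceq P'$ is equivalent to $D_\Omega(P)\subseteq D_\Omega(P')$, and Theorem~\ref{thm:strict} gives strictness.
\end{proof}

\begin{remark}
The result of~\cite{Emmerich} is the case where $\Omega$ is the whole orthant and $P$ is finite. Other choices of $\Omega$ encode known relations among the objectives. Examples are systems of inequalities $x_j\le x_i+c_{ij}$, and the relation $x_m=\min(x_1,\dots,x_{m-1})$ for a worst-case objective.
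\end{remark}

\section{Two four-dimensional examples}

We close with two fronts that show the limits of Theorem~\ref{thm:main}. Both are level sets.

\begin{lemma}[monotone level sets]\label{lem:level}
Let $u$ be continuous on a compact box and strictly increasing in each variable. Then its level sets are $\ell_1$-convex.
\end{lemma}

\begin{proof}
Distinct points $a,b$ of a level set are incomparable. For each $s\in[0,1]$, exactly one $r(s)\in[0,1]$ puts $a+s(b-a)^+-r(s)(b-a)^-$ in the level set. The function $r$ is an increasing bijection of $[0,1]$, so this defines a monotone path.
\end{proof}

\myparagraph{A rough front that satisfies the formula.}
Let $M\subseteq\R$ be a Borel set such that both $M$ and its complement meet every interval in positive measure. Put $\theta(s)=\frac12\int_0^s1_M$ and
\[
u(x)=x_1+x_2+x_3+x_4+\theta(x_1-x_2),\qquad A=\{x\in[-1,1]^4:u(x)=0\}.
\]

\begin{proposition}
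The set $A$ is $\ell_1$-convex, $\tau(A)=3$, and all dilates of $A$ satisfy \eqref{eq:PF}.
\end{proposition}

\begin{proof}
The gradient of $u$ is $\nu=(1+\theta',1-\theta',1,1)$. So $A$ is $\ell_1$-convex and is a Lipschitz graph over each coordinate hyperplane, with rates $-\nu_i/\nu_j\ne0$. Below, ``almost everywhere on $A$'' refers to surface measure. The sets $E_S$ with $|S|\ne3$ are null. By Lemma~\ref{lem:dense}, a derivative $\partial_Sf$ that vanishes almost everywhere on $A$ therefore vanishes on almost every slice $A_y$, $y\in\R^S$.

Let $f\in I_A$ and $n\in\{1,2,3\}$. If the derivatives of order $n-1$ vanish in this sense, then \eqref{eq:tangent}, applied in slices, gives a function $h_n$ with
\[
\partial_Sf=h_n\prod_{i\in S}\nu_i\quad\text{almost everywhere on $A$, for all }|S|=n .
\]
We show in turn that $h_1=0$ and $h_2=0$. Take $g=f$ in the first case and $g=\partial_4f$ in the second, so that $\partial_1g=(1+\theta')\partial_3g$. For continuous $\zeta\ge0$ supported in the open cube, put
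\[
\Gamma_i(\xi)=\int_{\{u=0,\ x_1-x_2=\xi\}}\zeta\,|\partial_ig|\,dx_3\,dx_4\qquad(i=1,3).
\]
The domain is an affine plane on which $dx_3\,dx_4=2\,dx_1\,dx_4$. Use $(x_i,x_4)$ as coordinates on it. The function $\partial_ig$ is continuous in the other two variables and bounded by a locally integrable function of $(x_i,x_4)$. So $\Gamma_1$ and $\Gamma_3$ are continuous. But $\Gamma_1=\Gamma_3$ on one dense set and $\Gamma_1=\frac32\Gamma_3$ on another. Hence both vanish, and $h_n=0$.

Consider the measure $\mu=h_3\nu_1\nu_2\,dx_1dx_2dx_3$ on $A$. For $|S|=3$, its projection to $\R^S$ has the $L^2$ density $\partial_Sf\circ\varphi^S$. The function
\[
\tilde f(x)=\tfrac18\sum_{|S|\text{ odd}}s_S^\mu(x)=\mu\{a:a\le x\}-\mu\{a:a\ge x\}
\]
vanishes on $A$, because distinct points of $A$ are incomparable. By the preceding paragraph, its derivatives of orders one and two vanish on $A$. Those of order three agree there with those of $f$. Since $\lambda(A)=0$, Lemma~\ref{lem:traces} gives $f-\1\tilde f\in J_A$. Thus $\kappa_A(f)=\kappa_A(\tilde f)=0$ by Lemma~\ref{lem:sign}.

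For $S\ne\emptyset$, the slices $A_y$ have dimension at most two. So Lemma~\ref{lem:traces} gives $f(y,\cdot)\in J_{A_y}$, and hence $\kappa_{A_y}(f)=0$, for almost every $y$. All coefficients in \eqref{eq:poly} vanish.
\end{proof}

\myparagraph{A smooth front on which strict monotonicity fails.}

\begin{proposition}
There are compact $\ell_1$-convex sets $B\subsetneq A\subseteq\R^4$ with $\Mag(B)=\Mag(A)$.
\end{proposition}

\begin{proof}
Let $F$ consist of $(\frac13,0,0,0)$, $(0,\frac13,0,0)$ and $(0,0,\frac16,\frac16)$. These points have mutual distance $\frac23$, so $h=\Pi_F\1=c\sum_{a\in F}k_a$ with $c=(1+2e^{-2/3})^{-1}$. On the box $Q=[0,\frac13]^2\times[0,\frac16]^2$, with $z=(x_1,x_2,x_3+x_4)$,
\[
h(x)=c\,e^{-1/3}e^{-z_1-z_2-z_3}\bigl(e^{2z_1}+e^{2z_2}+e^{2z_3}\bigr).
\]
Since $e^{2/3}<2$, this is strictly decreasing in each variable. By Lemma~\ref{lem:level}, applied in four and in three variables, the sets $A=Q\cap\{h=1\}$ and $B=A\cap\{x_3=x_4\}\subsetneq A$ are $\ell_1$-convex. Both contain $F$, and $\Pi_A\1=\Pi_Ah$. Therefore
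\[
\Mag(F)\le\Mag(B)\le\Mag(A)\le\|h\|^2=\Mag(F).\qedhere
\]
\end{proof}

\section{Conclusion}

The projection formula does not depend on anchored boxes. In three dimensions it holds precisely when trade-offs involve two objectives at a time, and the same threshold governs tame sets in every dimension. For the magnitude indicator, the formula and strict Pareto compliance extend to compact approximation sets in all min-closed $\ell_1$-convex objective regions.

Two questions are not settled here. We do not know whether $\tau(A)\le1$ implies \eqref{eq:PF} for every compact $\ell_1$-convex set when $m\ge4$, although Section~8 shows that the converse is false. We also do not know whether the exceptional scales allowed in Theorem~\ref{thm:main}(b) ever occur.

\end{document}
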